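# Convergence to Maximin with Finite Memory Can Take Time Exponential in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker assesses each of $J$ actions by a weighted average of its last $m$ payoffs. She takes the best assessed action, except that she makes a mistake with probability $\varepsilon$ (Sarin and Vahid, 1999; Vostroknutov, 2007). I study how long her initial memory influences her choices. For certain non-monotone weights and every small $\varepsilon$, I construct three two-point lotteries, with probabilities that depend on $\varepsilon$, and form large decision problems from copies of them. In the long run she spends 99% of the time on maximin actions. Yet from a natural initial memory she spends 99% of the time on the actions with maximal expected payoff, for a number of periods exponential in $J$. The weights, the lotteries and $\varepsilon$ stay fixed as $J$ grows, and the weights can be arbitrarily close to equal. Exponential growth in $J$ is the worst possible. Without mistakes the same problems are resolved in linear time. With two actions, the initial memory moves the expected number of plays of an action by at most $2m/\varepsilon$, for all weights and lotteries.

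*JEL classification: D83, D81.*

*Keywords: Adaptive learning, finite memory, rate of convergence, metastability.*

# 1 Introduction

A long run prediction about a learning agent is useful only if the long run arrives. For an agent with a short memory one would expect it to arrive soon. If she tries every action from time to time, everything she remembers is regularly replaced by fresh observations, and her early experience seems to have nowhere to survive. I show that it can survive in the timing of her choices, for exponentially longer than any single observation.

The model goes back to Sarin and Vahid (1999) and Sarin (2000), who found that an agent who follows her assessments of recent payoffs ends up with the maximin action. Vostroknutov (2007, 2012) allows general weights and separates the memories that lead to maximin from those that lead to maximal expected payoff. The 2007 paper shows that, in a fixed problem with finite memory, the maximin result survives when the probability of mistakes tends to zero. It also estimates the minimum time needed for convergence. The estimate is a sum over actions, so it grows linearly when actions are replicated.

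I ask how far that estimate can be turned into a guarantee. Without mistakes it can, up to a factor $m$. With mistakes, no bound that is subexponential in the number of actions is possible. The main result, Proposition 4.2, gives problems in which one decision maker, with one vector of weights, displays both of the known modes of behavior. She maximizes expected payoff for an exponentially long time, although her long run behavior is maximin. The example needs weights that rise, however slightly, for the two oldest payoffs, and losses whose probability is of the order of $\varepsilon$. Two upper bounds complete the picture. Convergence is never slower than exponential in the number of actions, and with two actions it takes time linear in the length of memory.

In computer science the choice rule is known as $\varepsilon$-greedy (Sutton and Barto, 1998). The bias of adaptive learners against risky actions is studied by Denrell and March (2001) and Haupt and Narayanan (2024). Mendelson and Tadmor (2025) obtain lower bounds from the inertia of sample averages, but there the old observations stay in memory and the environment changes. Xu and Yun (2019) use a fluid model to find the steady state of a different learner with fading memory and a fixed number of actions. I know of no earlier superpolynomial lower bound in the number of actions for the present model with fixed memory, mistake probability and lotteries.

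The method comes from queueing theory. Fluid limits of priority systems were developed by Rybko and Stolyar (1992) and Dai (1995). Coexisting regimes in large networks were found by Gibbens, Hunt and Kelly (1990) and Antunes, Fricker, Robert and Tibi (2008). Self-sustained oscillations appear in Rybko, Shlosman and Vladimirov (2007) and Perry and Whitt (2014). The contribution here is to produce such behavior from a single agent who averages independent payoffs, and to identify the regime that prevails in the long run.

Section 2 sets up the model. Section 3 gives the upper bounds and Section 4 the lower bound. Section 5 lists open questions. All proofs are in Appendix 6.

# 2 The Model

There are $J\ge2$ actions. Each play of an action yields an independent draw from its lottery, which has finite support. For each action the decision maker remembers the last $m$ payoffs it produced. The newest has *age* 1 and the oldest has age $m$. When an action is played, its oldest payoff is dropped and the new one is stored. The memories of the other actions do not change. Let $M$ be the finite set of memory states.

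The assessment of an action is the average of its remembered payoffs with non-negative weights $\lambda_1,\dots,\lambda_m$ that sum to one. I index the weights by age. The *greedy action* is the one with the highest assessment. Ties are broken by an arbitrary fixed function of the memory state. The greedy action is chosen with probability $1-\varepsilon$ and each other action with probability $\varepsilon/(J-1)$, where $0\le\varepsilon\le1/2$.

An equivalent description is convenient. With probability $\varepsilon J/(J-1)$ a period is *random*, and an action is picked uniformly from all $J$. Otherwise the period is *greedy*, and the greedy action is played.

For $\varepsilon>0$ the memory state is an irreducible Markov chain on $M$. Denote its stationary distribution by $\pi$. For a set $B$ of actions, let $f(B)$ be the long run frequency of $B$, and let $N_B(t)$ be the number of plays of $B$ in the first $t$ periods.

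**Definition 2.1** *The influence of the initial memory is*
$$D=\sup_{\mu\in M,\;B,\;t}\big|E_\mu N_B(t)-t f(B)\big|.$$

Thus after $t$ periods all expected frequencies are within $D/t$ of their limits. The quantity $D$ is at most the sum over time of the worst-case total variation distances from $\pi$, and hence at most twice the mixing time. A lower bound on $D$ is therefore also a lower bound on the mixing time.

# 3 Upper Bounds on the Time of Convergence

Call an action *maximin* if its smallest payoff equals the largest smallest payoff $u^*$. For any other action $i$, let $P_i>0$ be the probability that the weighted average of $m$ independent payoffs of $i$ is below $u^*$. The estimate of Vostroknutov (2007, Section 4.1) is
$$\bar N=\sum_{i\text{ not maximin}}\frac1{P_i}.$$
When mistakes are rare relative to the $P_i$, it gives an upper bound.

**Proposition 3.1** *From any initial memory, the expected number of greedy periods among the first $t$ in which a non-maximin action is played is at most*
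$$m\bar N\Big(1+\frac{\varepsilon t}{J-1}\Big).$$

**Proof.** See Appendix 6.1.

The number $\bar N$ can be exponential in $m$. With two actions, mistakes bring the expected frequencies to their limits much faster.

**Proposition 3.2** *If $J=2$ and $\varepsilon>0$, then $D\le 2m/\varepsilon$ for all weights and lotteries.*

**Proof.** See Appendix 6.1.

The order $m/\varepsilon$ is right for small $\varepsilon$. Take equal weights. Let action 2 pay $0$, and let action 1 pay $-m$ with probability $p$ and $1$ otherwise. If the memory of action 1 is filled with $-m$, this action becomes greedy only after $m$ mistakes. Compare with the memory filled with $1$, and let $p\to0$ and then $t\to\infty$. The expected numbers of plays differ by $(1-2\varepsilon)m/\varepsilon$ in the limit.

For any number of actions there is a crude bound.

**Proposition 3.3** *If $\varepsilon>0$, then $D\le mJ(e/\varepsilon)^{mJ}$ for all weights and lotteries.*

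**Proof.** See Appendix 6.1.

This bound looks very wasteful. For fixed $m$ and $\varepsilon$, random periods alone replace every remembered payoff within $O(J\log J)$ periods with high probability. The next section shows that exponential growth in $J$ nevertheless occurs.

# 4 Exponentially Slow Convergence

## 4.1 The Lower Bound

**Definition 4.1** *Let $a\ge0$ and $m\ge a+3$ be integers. A weight vector is an $a$-valley if all weights are positive, the largest weight is attained at a single age, and the smallest weight is attained exactly at the ages $a+1,\dots,m-2$.*

For every $\delta>0$, weights proportional to $(1+2\delta,1,\dots,1,1+\delta,1+\delta)$ form a 1-valley. They have the U shape familiar from experiments on free recall (Murdock, 1962).

**Proposition 4.2** *Fix $a\ge0$ and $0<\eta\le1/4$. There is $m_0$ such that the following holds for every $a$-valley $\lambda$ of length $m\ge m_0$ and every sufficiently small $\varepsilon>0$, the threshold depending on $\lambda$ and $\eta$.*

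*There are two-point lotteries $X,Y,Z$, of which $X$ has the strictly largest mean and $Y$ the strictly largest minimum, and constants $c,C>0$, with the following property. Consider the problem with $n$ actions of type $X$, $n$ of type $Y$ and one of type $Z$. For all large $n$ and every tie-breaking rule:*

1. *The maximin actions have long run frequency $f(Y)\ge1-\eta$.*
2. *Suppose that the initial memory of each action is filled with its better payoff, or that all initial memories consist of independent draws from the respective lotteries. Then with probability at least $1-e^{-cn}$,*
$$N_X(t)\ge(1-\eta)t\qquad\text{for all } t \text{ with } Cn\le t\le e^{cn}.$$

*In particular, $D\ge\lfloor e^{cn}\rfloor/3$.*

**Proof.** See Appendices 6.2–6.4.

Only the number of actions $J=2n+1$ varies with $n$. By Proposition 3.3, $D=e^{\Theta(J)}$ in these problems. On the other hand $\bar N=O(J)$. By Proposition 3.1, a decision maker who faces the same lotteries and makes no mistakes plays non-maximin actions only $O(J)$ times in expectation.

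The weights covered by the proposition approximate every probability vector on $\mathbb N$ in $\ell_1$, including the weights of exponential smoothing. To see this, truncate the vector at a large age $a$ and perturb it so that it is positive with a unique maximum. Then append a long flat stretch of tiny weights and two slightly larger ones, and normalize.

The probabilities in the lotteries depend on $\varepsilon$, so there is no conflict with the maximin result for a fixed problem and $\varepsilon\to0$. Some such dependence is necessary. If the three lotteries were fixed first, Proposition 3.1 would rule out part 2 for small $\varepsilon$.

Ties between identical actions play no role. Adding tiny generic constants to the payoffs of the actions removes all ties and amounts to one particular tie-breaking rule. The $Y$ actions are then maximin up to these constants.

## 4.2 The Decision Problem

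Let $\ell$ be the smallest weight, $\Lambda$ the largest and $\Lambda'$ the second largest. Let $k^*$ be the age with weight $\Lambda$. Choose $v\in(-\Lambda,-\Lambda')$ such that $-v$ is not the sum of any subset of the weights. Put
$$\varphi=\frac\eta4,\qquad W=\varphi m,\qquad w=1-\frac\varphi2 .$$
Each lottery has a usual payoff and a *loss*:

| Lottery | Usual payoff | Loss | Probability of loss |
|---|---|---|---|
| $X$ | $v+2$ | $v+2-2/\ell$ | $p=\varepsilon/(2W)$ |
| $Y$ | $0$ | $-1$ | $q=\varepsilon/(2w)$ |
| $Z$ | $0$ | $-2/\ell$ | $r$ |

The small number $r>0$ is chosen in Appendix 6.4 and does not depend on $n$. Since $\ell\le1/3$, lottery $Y$ has the largest minimum. For small $\varepsilon$ the mean of $X$ exceeds 1, while the other two means are negative. A common constant can be added to make all payoffs positive.

Call an action of type $X$ or $Y$ *high*, *level* or *low* according as its assessment is above, equal to or below $v$. The construction has three properties.

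- **(P1)** An $X$ action with no remembered loss has the highest possible assessment, $v+2>0$. It is level if it has exactly one loss and the age of that loss is in $\{a+1,\dots,m-2\}$. In all other cases it is low.
- **(P2)** A $Y$ action is high if it has no loss, or a single loss of age other than $k^*$. It is low if it has a loss of age $k^*$. It is never level.
- **(P3)** The $Z$ action has assessment $0>v$ if it has no loss. Otherwise its assessment is at most $-2$, and it is not greedy.

## 4.3 Two Regimes

Here is the idea of the proof. Take $K=2n/\varepsilon$ periods as the unit of time, so that each action is picked at random once per unit on average. Playing all $X$ actions until each yields a loss takes $W$ units. Doing the same with the $Y$ actions takes $w$ units. A low $Y$ action typically recovers at its next random pick. So the $Y$ actions can occupy a share of about $w$ of the decision maker's time, which is slightly less than all of it.

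In the *calm regime* the ages of the losses of the $X$ actions are evenly spread. Each loss is forgotten after $m$ random picks, so the $X$ actions return in a steady trickle and occupy a share $W/m=\varphi$ of the time. Since $w+\varphi>1$, the decision maker never runs out of high actions. She therefore never plays a level action on purpose, and the trickle continues.

In the *cycling regime* the $X$ actions return together. After she has used them up, only the $Y$ actions remain, and since $w<1$ she runs out of high actions. She turns to the level actions and plays each until its loss reaches age $m-1$, where the weight rises and the action becomes low. This takes very little time, and it leaves almost all $X$ actions within two random picks of forgetting their loss. So they return together again.

Leaving either regime requires an exponentially unlikely event. The action $Z$ makes one such event much more likely than the others. A very long lucky streak of $Z$ keeps the decision maker away from level actions until calm is established. This is why the calm regime prevails in the long run.

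# 5 Conclusion

Finite memory does not imply that the past is forgotten quickly. With two actions the influence of the initial memory is at most $2m/\varepsilon$. With many actions it can grow exponentially in their number, and no faster. Over any horizon between linear and exponential length, an observer of the example would classify the decision maker as an expected payoff maximizer, although her long run behavior is maximin.

The constants in the construction are far from experimental magnitudes, and several questions remain. First, the argument uses a rise in the weights at old ages. I do not know whether exactly equal or decreasing weights guarantee convergence in time polynomial in $J$. Second, the proof of Proposition 3.2 is specific to two actions, and I do not know whether $D$ is polynomial in $m$ and $1/\varepsilon$ for three. Third, it would be useful to find the shortest memory that permits exponential slowness.

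# 6 Appendix

Throughout, the $k$th play of action $i$ yields $U_i(k)$. These variables are independent of each other and of the random picks.

## 6.1 Proofs of the Upper Bounds

**Proof of Proposition 3.1.** Fix a non-maximin action $i$. Let $V_i$ be the expected number of further plays of $i$, given its memory, until its assessment is below $u^*$. Successive blocks of $m$ new payoffs show that $0\le V_i\le m/P_i$.

The assessment of a maximin action is always at least $u^*$. Hence $i$ is greedy only when its own assessment is at least $u^*$, and a greedy play of $i$ lowers $V_i$ by one in conditional expectation. A random pick of $i$ raises $V_i$ by at most $m/P_i$, and the expected number of such picks is $\varepsilon t/(J-1)$. So the expected number of greedy plays of $i$ is at most $(m/P_i)(1+\varepsilon t/(J-1))$. Sum over $i$. ■

**Proof of Proposition 3.2.** The proof uses the standard fact that coupled directed walks in the plane cannot cross.

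Extend the independent sequences $U_i(k)$ to all $k\in\mathbb Z$. Attach to the site $(k_1,k_2)\in\mathbb Z^2$ the memory state in which action $i$ remembers $U_i(k_i),\dots,U_i(k_i-m+1)$. Let $\zeta_t=i$ if period $t$ is random and picks $i$, and let $\zeta_t=0$ if it is greedy. In period $t$ a *walk* raises coordinate $\zeta_t$ by one if $\zeta_t\neq0$. Otherwise it raises the coordinate of the action that is greedy at its site. Two walks on the same antidiagonal keep their weak order, because the difference of their first coordinates changes by at most one per period and they stay together after meeting.

Let $\tau$ be the first period by which both actions have been picked at random $m$ times. Then $E\tau\le2m/\varepsilon$. From time $\tau$ on, the pair $(N_1,N_2)$ moves as a walk, whatever the initial memory $\mu$ was.

Fix $t$ and put $\sigma=\min(\tau,t)$. Start two walks at time $\sigma$ from $(0,\sigma)$ and $(\sigma,0)$. At time $t$ their first coordinates enclose $N_1(t)$. Let $h(k)$ be the expected increase of the first coordinate in $k$ periods for a walk from a fixed site. By translation invariance it does not depend on the site. Since $\sigma$ is a stopping time of $(\zeta_t)$ and is independent of the payoffs,
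$$E\,h(t-\sigma)\le E_\mu N_1(t)\le E\,h(t-\sigma)+E\tau .$$
This interval does not depend on $\mu$. Averaging over $\pi$ shows that it also contains $tf(\{1\})$. Action 2 is symmetric. ■

**Proof of Proposition 3.3.** Consider the event that $mJ$ given consecutive periods are all random and pick each action exactly $m$ times. Its probability is
$$\frac{(mJ)!}{(m!)^J}\Big(\frac{\varepsilon}{J-1}\Big)^{mJ}\ge\Big(\frac\varepsilon e\Big)^{mJ}=:\beta,$$
by $k!\ge(k/e)^k$ and $m!\le m^m$. On this event the resulting memory consists of independent fresh draws, whatever the earlier state was. So the distribution at time $t$ is within $(1-\beta)^{\lfloor t/(mJ)\rfloor}$ of $\pi$ in total variation. Summing over $t$ gives $D\le mJ/\beta$. ■

## 6.2 Fluid Paths

**Constants.** Let $\Pi_\theta$ denote a Poisson variable with mean $\theta$. Recall that $W=\varphi m$ and $\varphi\le1/16$. Choose $m_0$ so that for all $m\ge m_0$,
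$$\frac{a+11}W\le\frac18,\qquad 9+\frac4\varphi\le\frac{\eta W}{16},\qquad aW\Pr(\Pi_{W/2}\le a)\le\frac14,\tag{1}$$
$$W\Pr(\Pi_{W/2}\le1)+(a+9)\sup_{\theta\ge W/2,\;k}\Pr(\Pi_\theta=k)+\Pr(\Pi_{3W}\ge m)\le\frac\varphi8 .\tag{2}$$
This is possible because the three Poisson tails are exponentially small in $m$ and the supremum is $O(m^{-1/2})$.

Fix $m$ and $\lambda$. In this subsection and the next, $o(1)$ denotes a quantity that tends to zero as $\varepsilon\to0$, uniformly over the paths considered. The number $\varepsilon$ is fixed so small that the finitely many inequalities below hold. Only afterwards does $n$ grow.

**Definition of fluid paths.** A *class* $s$ consists of a type, $X$ or $Y$, and a memory vector. Let $\alpha(s)$ be its assessment. Let $\mathsf P$ be the matrix of transitions between classes caused by one play. The *occupancy* $\rho$ is the row vector that gives the number of actions in each class divided by $n$. Each type has total mass one. Put
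$$R=\frac{2(1-\varepsilon)}\varepsilon,\qquad\text{so that}\qquad nR=(1-\varepsilon)K,\quad 2+R=\frac2\varepsilon,\quad pR=\frac{1-\varepsilon}W .$$

Let $\rho^n(t)$ be the occupancy after $\lfloor tK\rfloor$ periods. Let $G^n_s(t)$ and $G^n_Z(t)$ be the numbers of greedy periods among these that are spent on class $s$ and on $Z$, divided by $nR$.

A *fluid path* on $[0,T]$ consists of a Lipschitz occupancy $\rho(t)$ and functions $G_s(t)=\int_0^tg_s$ and $G_Z(t)=\int_0^tg_Z$. The *shares* $g_s,g_Z$ are non-negative and sum to one. Writing $g=(g_s)_s$, I require for almost every $t$ that
$$\rho'=(\rho+Rg)(\mathsf P-I),\tag{3}$$
and that the following *priority rule* holds. If $\rho_s(t)>0$, then $g_{s'}(t)=0$ for all $s'$ with $\alpha(s')<\alpha(s)$. If in addition $\alpha(s)>0$, then $g_Z(t)=0$.

A fluid path is *sheltered* if all classes that are not high have share zero on $[1,T]$. Statements about shares and derivatives are understood to hold almost everywhere. Uniqueness of fluid paths is not needed.

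**Lemma 6.1** *Fix $T>1$, $\delta>0$ and a closed set $\mathcal C$ of occupancies. There is $c>0$ such that the following holds for all large $n$, all tie-breaking rules and all initial states with occupancy in $\mathcal C$, outside an event of probability at most $e^{-cn}$.*

*(a) The path $(\rho^n,G^n)$ is uniformly within $\delta$ on $[0,T]$ of a fluid path that starts in $\mathcal C$. If the memory of $Z$ contains no loss during $[1,T]$, this fluid path can be taken sheltered. Here $c$ does not depend on $r$.*

*(b) If $c$ and the threshold for $n$ may depend on $r>0$, then $(\rho^n,G^n)$ is uniformly within $\delta$ of a fluid path that starts in $\mathcal C$ and has $g_Z=0$.*

**Proof.** At the times $t=k/K$, the coordinates of
$$\rho^n(t)-\rho^n(0)-\Big(\int_0^t\rho^n+RG^n(t)\Big)(\mathsf P-I)$$
are martingales, where $G^n$ is restricted to the classes. So is $\sum_sG^n_s(t)+G^n_Z(t)$ minus its mean, and this mean is $t+O(1/n)$. These martingales have $O(n)$ increments of size $O(1/n)$, with constants independent of $r$. By the Azuma–Hoeffding inequality, for each $\kappa>0$ and large $n$ they all stay within $\kappa$ of zero outside an event of probability $e^{-c(\kappa)n}$.

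It remains to show that, for some $\kappa$ and all large $n$, every realization with these bounds satisfies (a). Suppose not, and take a sequence of violating realizations with $\kappa\to0$ and $n\to\infty$. The values of $r$ and the tie-breaking rules may vary along the sequence.

The paths move by $O(1/n)$ per period, so a subsequence converges uniformly to a Lipschitz limit. The limit starts in $\mathcal C$, satisfies (3), and has non-negative shares that sum to one. If $\rho_s(t)>0$, then class $s$ is occupied throughout a fixed neighborhood of $t$ in all late terms of the subsequence. No action with a smaller assessment is greedy there, which gives the priority rule. If $Z$ has no loss during $[1,T]$ along the sequence, (P3) shows that the limit is sheltered. This is a contradiction.

For (b), let $L$ count the losses that $Z$ yields in greedy periods and let $L'$ count its random picks. By (P3), $L\le1+L'$. Add the martingales $L/n-rRG_Z^n$ and $(L'-t)/n$ to the list above. When they are within $\kappa$ of zero,
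$$rRG^n_Z(T)\le2\kappa+(1+T)/n.$$
So for fixed $r$ the limit in the preceding argument has $G_Z=0$. ■

**Ages of losses.** For $1\le j\le m$, let $x_j$ be the mass of $X$ actions whose most recent loss has age $j$. Let $x_0$ be the mass of those with no loss. Let $g_j$ be the corresponding total shares, and put $b_j=x_j+Rg_j$. Equation (3) gives
$$x_0'=(1-p)b_m-pb_0,\qquad x_1'=p\sum_{j=0}^mb_j-b_1,\qquad x_j'=(1-p)b_{j-1}-b_j\quad(2\le j\le m).\tag{4}$$
Here $p\sum_jb_j\le p(1+R)\le1/W$. By the priority rule, $g_0=1$ whenever $x_0>0$.

Suppose that classes that are not high have share zero on $[t_0,t_0+\theta]$. Then $b_j=x_j$ for $j\ge1$ on this interval, and solving (4) successively gives
$$x_j(t_0+\theta)\le\sum_{i=1}^jx_i(t_0)\Pr(\Pi_\theta=j-i)+(1-p)^{j-1}p(1+R)\Pr(\Pi_\theta\ge j).\tag{5}$$

**Multiple losses.** Let $\Phi(s)=m+1-j$ if the most recent loss in class $s$ has age $j$, and let $\Phi(s)=0$ if there is no loss. Define $\Psi(s)$ in the same way from the second most recent loss. Let $p_s\in\{p,q\}$ be the loss probability of the class, so that $p_s\le\varepsilon$. One play gives
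$$\mathsf P\Psi-\Psi\le-1_{\Psi>0}+mp_s1_{\Phi>0},\qquad \mathsf P\Phi-\Phi\le-1_{\Phi>0}+mp_s .$$

Put $\xi=\sum_s\rho_s\big(\Psi(s)+mp_s\Phi(s)\big)$, and let $z$ be the mass of actions with at least two losses. Then $\xi/m-2m\varepsilon\le z\le\xi$, and (3) gives
$$\xi'\le-z+(2+R)m^2\varepsilon^2\le-\xi/m+4m^2\varepsilon.$$
For small $\varepsilon$ we have $4m^3\varepsilon\le\sqrt\varepsilon/2$. Hence on every fluid path
$$\xi(t)-\tfrac12\sqrt\varepsilon\le\big(\xi(0)-\tfrac12\sqrt\varepsilon\big)e^{-t/m}.\tag{6}$$

**The stock of high actions.** Let $V(s)$ be the expected number of plays until an action of class $s$ is not high. Thus $V\ge1$ and $\mathsf PV-V=-1$ on high classes, and $V=0$ elsewhere. Put
$$Q=\frac\varepsilon2\sum_s\rho_sV(s).$$
When $Q>0$, classes that are not high have share zero. By (3),
$$Q'=-\frac\varepsilon2\sum_{s\text{ high}}(\rho_s+Rg_s)+\frac\varepsilon2\sum_{s\text{ not high}}(\rho_s+Rg_s)\,\mathsf PV(s).\tag{7}$$

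For the loss-free $X$ class, $V=1/p$. For the other $X$ classes, $\mathsf PV=(1-p)/p$ if the most recent loss has age $m$, and $\mathsf PV=0$ otherwise. For $Y$ classes $V\le1/q+m$, because a new loss reaches age $k^*$ within $m$ plays. Therefore
$$Q>0\text{ and }g_Z=0\quad\Longrightarrow\quad Q'\le-(1-\varepsilon)+Wx_m+w+\frac{\varepsilon m}2=Wx_m-\frac\varphi2+o(1).\tag{8}$$

For a lower bound, consider the $Y$ class whose only loss has age $k^*$. If no new loss occurs, it passes through high classes to the loss-free class, where $V\ge1/q$. So it has $\mathsf PV\ge(1-q)^m/q$. By (P2) its mass is at least $1-\xi-2Q/\varepsilon$. Thus (7) gives
$$Q'\ge-1+(1-p)Wx_m+w(1-q)^m(1-\xi-2Q/\varepsilon).$$

Let $x^*$ be the probability vector with $x_0^*=0$ and $x_j^*$ proportional to $(1-p)^{j-1}$ for $1\le j\le m$. Then $1/m-o(1)\le x_m^*\le1/m$. Put $d=\sum_{j=0}^m|x_j-x_j^*|$. If $d\le1/(8m)$, then $Wx_m\ge7\varphi/8-o(1)$. Hence for small $\varepsilon$,
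$$d\le\frac1{8m},\quad\xi\le\sqrt\varepsilon,\quad Q\le2\varepsilon^2\quad\Longrightarrow\quad Q'\ge\frac\varphi4 .\tag{9}$$

## 6.3 Stability of the Two Regimes

The calm regime is the set of occupancies
$$\mathcal B=\Big\{d\le\tfrac1{8m},\ \xi\le\sqrt\varepsilon,\ Q\ge\varepsilon^2\Big\}.$$

**Lemma 6.2** *There is $T>1$ with the following properties.*

*(a) Every sheltered fluid path on $[0,T]$ ends with $d\le1/(16m)$, $\xi\le\frac34\sqrt\varepsilon$ and $Q\ge2\varepsilon^2$.*

*(b) Every fluid path on $[0,T]$ that starts in $\mathcal B$ is sheltered and satisfies $\int_0^T\sum_{j=0}^mg_j\le2\varphi T$.*

**Proof.** Let $\Gamma$ be the generator of the following irreducible chain on $\{1,\dots,m\}$, which jumps at rate one. From $j<m$ it goes to $j+1$ with probability $1-p$ and to 1 with probability $p$. From $m$ it goes to 1. Its stationary distribution is $\hat x^*=(x_1^*,\dots,x_m^*)$. On any interval where classes that are not high have share zero, (4) shows that $\hat x=(x_1,\dots,x_m)$ satisfies
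$$\hat x'=\hat x\Gamma-x_0'e_1,\tag{10}$$
where $e_1$ is the first unit vector.

(a) Apply (5) with $t_0=1$. Whenever $x_0>0$ at time $1+\theta$,
$$x_0'\le(1-p)x_m-pR\le p\big[(1-p)^m(1+R)-R\big]+\Pr(\Pi_\theta<m).$$
The bracket equals $1-1/\varphi+o(1)$, which is less than $-2$. So there is a time $T_1$, independent of the path, after which $x_0'\le-p$ whenever $x_0>0$. From time $T_1+1/p$ on, $x_0=0$.

Equation (10) then becomes $\hat x'=\hat x\Gamma$, and $d$ tends to zero uniformly over paths. Together with (6), this gives a time $T_2$, independent of the path, after which the first two inequalities hold. By (9), the third holds from time $T=T_2+8\varepsilon^2/\varphi$ on.

(b) By (6), $\xi\le\sqrt\varepsilon$ throughout. Consider the maximal initial interval on which $Q>0$ and $d<1/(6m)$. On it, classes that are not high have share zero, and $x_m\le7/(6m)<pR$. So $x_0'<0$ whenever $x_0>0$, and $x_0$ is non-increasing. Since $e^{t\Gamma}$ is a contraction in $\ell_1$, (10) yields
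$$\|\hat x(t)-\hat x^*\|_1\le\|\hat x(0)-\hat x^*\|_1+x_0(0)-x_0(t).$$
Thus $d(t)\le d(0)\le1/(8m)$. By (9), $Q\ge\varepsilon^2$ on the interval. By continuity the interval is all of $[0,T]$. So the path is sheltered, and $g_j=0$ for $j\ge1$ on $[0,T]$.

Finally, integrating the first equation of (4) gives
$$pR\int_0^Tg_0\le x_0(0)+\int_0^Tx_m\le\frac{1+9T}{8m}.$$
Since $pR=(1-\varepsilon)/(\varphi m)$ and $T>1$, the claim follows. ■

Put $y=x_1+\dots+x_{m-2}$. Each cycle of the cycling regime starts in the set
$$\mathcal A=\Big\{y\le\tfrac{a+1}W,\ \xi\le\sqrt\varepsilon\Big\}.$$

**Lemma 6.3** *Every fluid path on $[0,4W]$ that starts in $\mathcal A$ and has $g_Z=0$ admits a time $\sigma\in[W/2,4W]$ such that*
$$y(\sigma)\le\frac{a+1/2}W,\qquad\xi(\sigma)\le\frac{1+e^{-\varphi/2}}2\sqrt\varepsilon,\qquad\int_0^\sigma g_0\ge\Big(1-\frac\eta8\Big)\sigma .$$

**Proof.** By (6), $\xi\le\sqrt\varepsilon$ throughout, and the second inequality holds for every $\sigma\ge W/2$. By (4), each partial sum $x_1+\dots+x_k$ grows at rate at most $1/W$.

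*Step 1: the $X$ actions return.* Put $H=x_m+2x_0\in[0,2]$. By (4),
$$H'=(1-p)b_{m-1}+(1-2p)b_m-2pb_0\ge(1-2p)(x_{m-1}+x_m)-\frac2W .$$
For $t\le8$ we have $y\le(a+9)/W$. If also $x_0<1/2$, then $x_{m-1}+x_m\ge1/2-(a+9)/W$, and (1) gives $H'\ge3/8-o(1)>1/4$. This cannot last for 8 units of time. So there is $t_1\le8$ with
$$x_0(t_1)\ge\frac12,\qquad y(t_1)\le\frac{a+9}W.$$

*Step 2: the high actions run out.* Let $t_2$ and $t_3$ be the first times after $t_1$ at which $x_0=0$ and $Q=0$ respectively, each truncated at $t_1+3W$. Since $x_0'\ge-1/W$, we have $t_1+W/2\le t_2\le t_3$.

On $[t_1,t_3]$ classes that are not high have share zero. Apply (5) with $t_0=t_1$ and $j=m$, treating the terms $i=m-1,m$ separately from the others. By (2),
$$Wx_m\le\frac\varphi8\qquad\text{on }[t_1+W/2,\,t_3].\tag{11}$$
On $(t_1+W/2,t_2)$ it follows that $x_0'\le x_m-pR\le-2/(3W)$. Hence $t_2\le t_1+2W$.

At $t_2$ only $Y$ classes contribute to $Q$, so $Q(t_2)\le w+\varepsilon m/2\le1$. By (8) and (11), $Q'\le-\varphi/4$ on $(t_2,t_3)$. Hence $t_3\le t_2+4/\varphi<t_1+3W$, and $Q(t_3)=0$.

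*Step 3: the level actions run out.* Let $\tilde V(s)$ be the expected number of plays until an action of class $s$ is low, and put $\tilde Q=\frac\varepsilon2\sum_s\rho_s\tilde V(s)$. By (P1) and (P2):

- $\tilde V\le m$ on $X$ classes with a loss;
- $\tilde V\le1/p+m$ on the loss-free $X$ class;
- $\tilde V\le1/q+m$ on $Y$ classes.

No high class has mass at $t_3$, so $\tilde Q(t_3)\le\varepsilon m/2$.

While $\tilde Q>0$, low classes have share zero. An $X$ action whose most recent loss has age $m-1$ is low, so (4) gives $x_m'\le x_{m-1}\le1$. A low $X$ action can become loss-free in one play only if its most recent loss has age $m$. The analogue of (7) for $\tilde Q$ therefore gives
$$\tilde Q'\le-(1-\varepsilon)+Wx_m+w+\varepsilon m.$$
On $[t_3,t_3+\varphi/(8W)]$, until $\tilde Q$ first vanishes, we thus have $Wx_m\le\varphi/4$ and $\tilde Q'\le-\varphi/8$. For small $\varepsilon$ we have $4\varepsilon m/\varphi\le\varphi/(8W)$. So $\tilde Q$ vanishes at a time $\sigma\in[t_3,t_3+4\varepsilon m/\varphi]$.

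*Step 4: the state at $\sigma$.* No level class has mass at $\sigma$. Hence the mass $x_{a+1}+\dots+x_{m-2}$ consists of actions with at least two losses, and it is at most $\sqrt\varepsilon$. By (5), $x_j(t_3)\le1/W+\Pr(\Pi_{W/2}\le a)$ for $1\le j\le a$. Using (1),
$$y(\sigma)\le\frac{a+1/4}W+\frac{\sigma-t_3}W+\sqrt\varepsilon\le\frac{a+1/2}W .$$

Also $W/2\le\sigma\le2W+9+4/\varphi\le4W$. Since $g_0=1$ on $(t_1,t_2)$,
$$\int_0^\sigma(1-g_0)\le t_1+(\sigma-t_2)\le9+\frac4\varphi\le\frac{\eta W}{16}\le\frac{\eta\sigma}8 .\qquad■$$

## 6.4 Proof of Proposition 4.2

**Part 1.** Take $T$ from Lemma 6.2 and put $L=\lfloor TK\rfloor$. Let $\mathcal B_n$ be the set of memory states with occupancy in $\mathcal B$. Choose $\delta$ so small that every occupancy within $\delta$ of one satisfying the inequalities of Lemma 6.2(a) lies in $\mathcal B$.

Apply Lemma 6.1(a) twice, once with $\mathcal C=\mathcal B$ and once with $\mathcal C$ equal to the set of all occupancies. Together with Lemma 6.2, this gives $c_1>0$, *independent of $r$*, such that the following holds for large $n$.

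- From any state in $\mathcal B_n$, the state $L$ periods later is outside $\mathcal B_n$ with probability at most $e^{-c_1n}$.
- From any state, the probability that $Z$ has no remembered loss during $[1,T]$ and that the state $L$ periods later is outside $\mathcal B_n$ is at most $e^{-c_1n}$.

The action $Z$ has no remembered loss during $[1,T]$ if it is picked at random at least $m$ times in the first $\lfloor K\rfloor$ periods and none of $U_Z(1),\dots,U_Z(L)$ is a loss. These two events are independent. The probability of the first tends to $\beta=\Pr(\Pi_1\ge m)>0$. The probability of the second is $(1-r)^L$.

Now fix $r>0$ so small that $(1-r)^{2T/\varepsilon}\ge e^{-c_1/2}$. For large $n$, from any state, the chain is in $\mathcal B_n$ after $L$ periods with probability at least $\frac\beta2e^{-c_1n/2}$. Under $\pi$, the $L$-period flows into and out of $\mathcal B_n$ are equal, so
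$$\big(1-\pi(\mathcal B_n)\big)\,\frac\beta2e^{-c_1n/2}\le e^{-c_1n}.$$
Hence $\pi(\mathcal B_n)\to1$.

Start the chain from $\pi$ and apply Lemma 6.1(b) with $\mathcal C=\mathcal B$ and arbitrarily small $\delta$. By Lemma 6.2(b), the approximating fluid path gives the $Y$ classes an integrated share of at least $(1-2\varphi)T$. Since $nR=(1-\varepsilon)K$ and $f(Y)=E_\pi N_Y(L)/L$,
$$\liminf_{n\to\infty}f(Y)\ge(1-\varepsilon)(1-2\varphi)=(1-\varepsilon)(1-\eta/2)>1-\eta .$$
All these estimates are uniform over tie-breaking rules.

**Part 2.** Keep this $r$. Apply Lemma 6.1(b) with horizon $4W$ and $\mathcal C=\mathcal A$. The first two inequalities of Lemma 6.3 are stricter, by fixed margins, than those defining $\mathcal A$. So for small $\delta$ the occupancy after $\lfloor\sigma K\rfloor$ periods lies in $\mathcal A$. For small $\varepsilon$ and $\delta$, the number of plays of $X$ actions in these periods is at least
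$$(1-\varepsilon)K\big((1-\eta/8)\sigma-\delta\big)\ge(1-\eta/2)\sigma K.$$

Thus there is $c_2>0$ such that, for large $n$ and from any state with occupancy in $\mathcal A$, the following has probability at least $1-e^{-c_2n}$. For some integer $k\in[1,4WK]$, the occupancy after $k$ periods is again in $\mathcal A$, and at least $(1-\eta/2)k$ of these periods were spent on $X$ actions.

The first such $k$ is a stopping time. Restart the argument there. By the strong Markov property and a union bound, $\lceil e^{c_2n/2}\rceil$ successive cycles succeed with probability at least $1-2e^{-c_2n/2}$. On this event, for all $t\le e^{c_2n/2}$,
$$N_X(t)\ge(1-\eta/2)(t-4WK).$$
The right side is at least $(1-\eta)t$ once $t\ge8WK/\eta=Cn$, where $C=16W/(\varepsilon\eta)$.

It remains to check the initial conditions. A memory with no losses has $y=\xi=0$, so its occupancy is in $\mathcal A$. If the memories are drawn independently, then $Ey\le m\varepsilon$ and $E\xi\le4m^2\varepsilon$. For small $\varepsilon$ these are strictly below the bounds defining $\mathcal A$. By Hoeffding's inequality, the occupancy is then in $\mathcal A$ outside an event of probability exponentially small in $n$. A sufficiently small $c>0$ gives part 2.

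Finally, take $t=\lfloor e^{cn}\rfloor$. Since $\eta\le1/4$, the two parts give, for large $n$,
$$D\ge EN_X(t)-tf(X)\ge\Big(\tfrac34(1-e^{-cn})-\tfrac14\Big)t\ge\frac t3 .\qquad■$$
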